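\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\title{Comparison-Based Branch and Bound for Lipschitz Multiobjective Optimization at Almost Every Reference Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, an interactive branch and bound algorithm is given for box-constrained Lipschitz problems with a fixed number of objectives. The decision maker ranks objective vectors by a reference point and a monotone quasiconvex achievement function whose rate of increase along the diagonal lies between two positive constants. The algorithm knows neither. It only asks for exact comparisons of two vectors, which may be unattainable, and it always certifies a most preferred solution to precision $\varepsilon$. We prove that, for every such problem, every such achievement function and almost every reference point, the number of comparisons is polynomial in $\log(1/\varepsilon)$. If the given Lipschitz bound is strict, the number of objective evaluations in the same run is within a constant factor of that of every deterministic algorithm that is told the preference in advance. Finally, we show that a power of $1/\varepsilon$ comparisons can be necessary at exceptional reference points, and at all reference points if only attainable vectors are shown.

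\medskip\noindent
\textbf{Keywords} Multiobjective optimization $\cdot$ Branch and bound algorithm $\cdot$ Reference point $\cdot$ Pairwise comparisons $\cdot$ Smoothed analysis

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C29 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

A multiobjective optimization problem usually has many Pareto solutions, and a decision maker has to choose one of them. Solving it therefore uses two resources: evaluations of the objectives and the attention of the decision maker. Hwang and Masud \cite{HM} call a method a priori, interactive or a posteriori according to when the second resource is used.

A posteriori branch and bound algorithms \cite{FT,NE} give global guarantees for nonconvex problems, but they refine the whole Pareto set. Wu and Yang \cite{WY} avoid this with a discarding test based on a reference point and an achievement function \cite{W}. Their search concentrates on a region of interest. However, the decision maker must state the reference point and the weights beforehand, and the form of the achievement function is prescribed.

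Interactive methods ask for less. Korhonen, Wallenius and Zionts \cite{KWZ} assume only a quasiconcave value function and exclude alternatives by cones built from pairwise comparisons. Hypothetical alternatives were added in \cite{KKZ}, and the cones were combined with branch and bound in \cite{RKZ}. The number of comparisons these methods need has been studied mainly by computation; see \cite{OO} for a recent benchmark. Complexity bounds for comparison methods are known for convex problems \cite{SX,RM}. For minimizing a convex function over a finite set in three dimensions, Har-Peled, Jones and Rahul \cite{HJR} bound the number of value and gradient queries in terms of the largest subset in convex position. On a spherical front this subset is the whole set. As for the other resource, the number of evaluations needed to certify the optimum of a scalar Lipschitz function was determined, instance by instance, in \cite{BCG} up to a logarithm and in \cite{Z} up to a constant.

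The two resources appear to compete. By asking about every box one can imitate the algorithm that knows the preference, but the number of questions is then as large as the search tree. With few questions, one expects to keep many boxes that should have been discarded.

In this paper, we show that this conflict disappears at almost every reference point. We consider a Lipschitz problem on a box, a fixed number of objectives, and an unknown monotone quasiconvex achievement function satisfying the growth condition \eqref{growth}. Nothing is assumed about the shape of the Pareto front. For almost every reference point, the \emph{comparison-based branch and bound algorithm} (CBB) has the following properties.
\begin{itemize}
\item It certifies precision $\varepsilon$ after a number of comparisons polynomial in $\log(1/\varepsilon)$.
\item For a prescribed $\gamma\in(0,1]$, it eventually keeps at most $1+\gamma$ times as many boxes as a discarding test that knows the preference and has relative slack $\gamma$.
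\item If the Lipschitz bound is strict, no deterministic algorithm that knows the preference saves more than a constant factor in evaluations.
\end{itemize}
We also prove a quantitative version for a randomly perturbed reference point, in the sense of smoothed analysis \cite{ST}. We know of no earlier result that bounds both resources in this way for nonconvex problems. The degree of the polynomial is large, so these are complexity results rather than a practical recipe.

The main step is to show that, for most reference points, all nearly best objective vectors lie in a moderate dilation of one symmetric convex body. This body is centered at an attainable vector and consists of nearly best vectors. Such bodies are variants of Macbeath regions \cite{M}, a standard tool in convex approximation \cite{AAFM}. We obtain them from a discrete form of the fact that optimal transport paths do not collide \cite{Mc}. The surplus boxes are then counted by random sampling, in the spirit of \cite{CS}.

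Section 2 fixes the model and Section 3 describes the algorithm. Section 4 proves the main results. Section 5 gives lower bounds on a test problem.

\section{Basics of multiobjective optimization}

We consider the problem
\begin{equation}\label{MOP}
\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \Omega=[0,1]^n,\quad m\ge2 .
\end{equation}
Throughout, $\|\cdot\|$ is the maximum norm, $|\cdot|$ the Euclidean norm, $e=(1,\dots,1)^T$ and $Q=[-1,1]^m$. Vector inequalities are componentwise. The objectives are scaled by a known Lipschitz bound, so that $\|F(x)-F(x')\|\le\|x-x'\|$, and they are accessible only by evaluation.

\begin{definition}
An \emph{achievement function} with constant $\kappa\ge1$ is a quasiconvex, componentwise nondecreasing function $s:\R^m\to\R$ such that
\begin{equation}\label{growth}
c\le s(y+ce)-s(y)\le\kappa c\qquad(y\in\R^m,\ c\ge0).
\end{equation}
\end{definition}

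Such a function is $\kappa$-Lipschitz. It need not be convex or differentiable. The augmented weighted achievement function used in \cite{WY} is an example after rescaling, with $\kappa$ the ratio of the largest weight to the smallest.

The decision maker has an achievement function $s$ and a \emph{reference point} $r\in\R^m$. We write $y\preceq y'$ if $s(y-r)\le s(y'-r)$, and $y\prec y'$ if the inequality is strict. A \emph{comparison} reveals which of two vectors in $\R^m$ is preferred, or that they are tied. Our algorithm is not given $s$, $r$ or $\kappa$. We count comparisons and evaluations, and arithmetic is exact.

\begin{definition}
A point $\hat x\in\Omega$ is \emph{$\varepsilon$-preferred} if $F(\hat x)\prec F(x)+\varepsilon e$ for all $x\in\Omega$.
\end{definition}

An $\varepsilon$-preferred point is $\varepsilon$-efficient: no $x$ satisfies $F(x)\le F(\hat x)-\varepsilon e$. The \emph{most preferred solutions} are the points that attain $a_*(r)=\min_{x\in\Omega}s(F(x)-r)$.

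A \emph{body} is a compact convex set $W=-W\subseteq Q$ with nonempty interior. We write $\|\cdot\|_W$ for the norm with unit ball $W$. For $v\neq0$, every chord of $W$ parallel to $v$ has length at most $2|v|/\|v\|_W$, and adding the segment $[-v,v]$ lengthens it by $2|v|$. Hence
\begin{equation}\label{seg}
\vol(W+[-v,v])\ge(1+\|v\|_W)\vol W .
\end{equation}
Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on $m$ and on the parameter $\gamma$ of the algorithm.

\section{Comparison-based branch and bound algorithm}

Let $\mathcal D_k$ be the set of dyadic boxes of side $2^{-k}$ in $\Omega$, and let $t_k=2^{-k-1}$. For $B\in\mathcal D_k$, let $y_B$ be the image of its midpoint, and put $Y_k=\{y_B:B\in\mathcal D_k\}$. Then $y_B-t_ke$ is a lower bound for $F$ on $B$.

Fix $\gamma\in(0,1]$. Within iteration $k$ we abbreviate
\[
t=t_k,\qquad \mu=\gamma t/2 .
\]
The algorithm keeps a collection $\mathcal B\subseteq\mathcal D_k$ and an \emph{incumbent} $\hat y$. The incumbent is the image of an evaluated point, and it never gets worse.

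\subsection{New discarding test}

To discard many boxes with one answer, we need a vector that is at least as good as all their lower bounds. It is found by an ellipsoid method in the spirit of \cite{NY}.

\begin{lemma}\label{ell}
Let $P\subset\R^m$ be a full-dimensional parallelepiped of $\|\cdot\|$-diameter at most $D$, and let $0<\rho\le D/2$. With $O(\log(D/\rho))$ comparisons one can find $\zeta\in P-\rho e$ such that $\zeta\preceq y$ for all $y\in P$.
\end{lemma}

\begin{proof}
Put $P'=P-\rho e$ and $\alpha=1/(4m)$. Start from the smallest ellipsoid containing $P'$. At each step, use affine coordinates in which the current ellipsoid is the Euclidean unit ball. Let $T$ be a fixed finite subset of the sphere of radius $\alpha$ whose convex hull contains the concentric ball of radius $\alpha(1-\alpha^2/2)$.

If $T\not\subseteq P'$, a facet of $P'$ gives a unit vector $v$ with $v^Ty\le\alpha$ on $P'$. Otherwise, find a worst point $w$ of $T$, record it, and put $v=w/\alpha$. The convex set $\{y:y\preceq w\}$ contains $T$ and has $w$ on its boundary. A unit outer normal $u$ at $w$ therefore satisfies $u^Tw\ge\alpha(1-\alpha^2/2)$, which gives $|u-v|\le\alpha$. So every $y\preceq w$ in the unit ball has $v^Ty\le2\alpha$.

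In both cases, pass to the smallest ellipsoid containing $\{y:|y|\le1,\ v^Ty\le1/(2m)\}$. This shallow cut multiplies the volume by a constant less than one \cite[Section 3.3]{GLS}. A point of $P'$ is cut off only if it is worse than a recorded point.

After $O(\log(D/\rho))$ steps the volume is below $(\rho/D)^m\vol P'$. For each $y\in P'$, some point $y'$ of $y+(\rho/D)(P'-y)\subseteq P'$ has then been cut off. Thus $w\prec y'\le y+\rho e$ for some recorded $w$. Let $\zeta$ be the best recorded point.
\end{proof}

The boxes are grouped in coordinates fitted to their images. Let $U=\{y_B:B\in\mathcal B\}$. Among the $m\times m$ matrices with columns in $(U-U)\cup\{\mu e_1,\dots,\mu e_m\}$, where the $e_i$ are the unit vectors, choose $V$ with the largest $|\det V|$. Put $\Pi=VQ$. Maximality and Cramer's rule give
\begin{equation}\label{round}
(U-U)\cup\{\mu e_1,\dots,\mu e_m\}\subseteq\Pi\subseteq mQ,\qquad \mu^m\le|\det V|\le m!\,.
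\end{equation}
Given a \emph{mesh} $\eta\in(0,1]$, choose a maximal set $R\subseteq U$ of \emph{representatives} whose pairwise differences lie outside $\eta\Pi$. The cells $y+\eta\Pi$, $y\in R$, cover $U$. The sets $y+\frac\eta2\Pi$ are disjoint, so there are at most $(3/\eta)^m$ representatives.

For $y\in\R^m$, let $\zeta(y)$ be the output of Lemma \ref{ell} for $P=y+\eta\Pi$ and $\rho=\eta\mu/m$. Since $\mu e/m\in\Pi$,
\begin{equation}\label{zeta}
\zeta(y)\in y+2\eta\Pi,\qquad \zeta(y)\preceq y'\quad\text{for all }y'\in y+\eta\Pi .
\end{equation}
Computing $\zeta(y)$ takes $O(k)$ comparisons.

\medskip
\noindent\textbf{Algorithm 1} (one round of the discarding test).
\begin{enumerate}
\item Compute $V$, $\Pi$ and $R$. Replace $\hat y$ by a best point of $R\cup\{\hat y\}$.
\item For each $y\in R$ with $\hat y\prec\zeta(y-te)$, discard all boxes $B$ with $y_B\in y+\eta\Pi$.
\item Compute the matrix $V'$ for the remaining boxes. The round \emph{stalls} if $|\det V'|>\frac12|\det V|$.
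\end{enumerate}

\begin{lemma}\label{disc}
If a round discards $B$, then $\hat y\prec F(x)$ for all $x\in B$. In particular, a box containing a most preferred solution is never discarded. If $B$ survives the round, there is $b\in y_B+3\eta\Pi$ with $b-te\preceq\hat y$.
\end{lemma}

\begin{proof}
If $B$ is discarded through $y\in R$, then $\hat y\prec\zeta(y-te)\preceq y_B-te\le F(x)$ for $x\in B$. If $B$ survives, take $y\in R$ whose cell contains $y_B$. Then $\zeta(y-te)\preceq\hat y$, and $b=\zeta(y-te)+te$ is as required by \eqref{zeta}.
\end{proof}

\subsection{The complete algorithm}

Besides $\varepsilon\in(0,1]$ and $\gamma$, the algorithm has an integer parameter $p\ge1$. It matters only for the quantitative bound in Theorem \ref{main}(i). Let $K$ be the least integer with $2^{-K}<\varepsilon$, and put
\begin{equation}\label{par}
\theta_k=(p+k)^{-4},\qquad \Gamma_k=4/\theta_k,\qquad \eta_k=\frac{\Gamma_k^{-19m/\gamma}}{12\,m\cdot m!}.
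\end{equation}

\noindent\textbf{Algorithm 2} (CBB). Start with $\mathcal B_0=\{\Omega\}$ and $\hat y=y_\Omega$. For $k=1,\dots,K$:
\begin{enumerate}
\item Let $\mathcal B$ consist of the $2^n$ children of every box of $\mathcal B_{k-1}$. Evaluate $F$ at their midpoints and set $\eta=\eta_k$.
\item Repeat Algorithm 1 until a round stalls.
\item With $R$ and $\Pi$ from that round, test whether $\hat y\preceq\zeta(y+\gamma te)$ for all $y\in R$. If so, end the iteration with $\mathcal B_k=\mathcal B$. If not, halve $\eta$ and return to step 2.
\end{enumerate}
Output the evaluated point whose image is $\hat y$.

\medskip
All ties are broken by fixed rules. Since $\varepsilon$ only determines when to stop, the runs for different $\varepsilon$ are initial parts of one infinite run.

\section{Convergence results}

We first show that the algorithm is correct at every reference point.

\begin{theorem}\label{correct}
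For every problem \eqref{MOP}, every achievement function and every $r$, CBB terminates with an $\varepsilon$-preferred solution. At the end of iteration $k$,
\begin{equation}\label{cert}
\hat y\preceq y+\gamma t_ke\quad(y\in Y_k),\qquad \hat y\preceq F(x)+2t_ke\quad(x\in\Omega).
\end{equation}
\end{theorem}

\begin{proof}
Within an iteration $|\det V|$ never increases. By \eqref{round}, only $O(k)$ rounds can fail to stall. Once $2m\eta\le\gamma t$, we have $\zeta(y+\gamma te)\ge y\succeq\hat y$ for all $y\in R$, so step 3 succeeds. Hence each iteration is finite.

When step 3 succeeds, \eqref{zeta} gives $\hat y\preceq y_B+\gamma te$ for the remaining boxes. For the other boxes of $\mathcal D_k$ this follows from Lemma \ref{disc}. The second part of \eqref{cert} follows from $y_B\le F(x)+te$ for $x\in B$. Finally, $2t_K<\varepsilon$.
\end{proof}

We compare $\mathcal B_k$ with the region of interest
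\[
\mathcal A_k=\{B\in\mathcal D_k:\ y_B-(1+\gamma)t_ke\preceq y+\gamma t_ke\ \text{ for all }y\in Y_k\},\qquad N_k=\#\mathcal A_k\ge1 .
\]
For $\gamma=0$ these would be the boxes whose lower bound is at least as good as every upper bound in $Y_k$. They are the boxes kept by a discarding test that knows $s$ and $r$.

\begin{theorem}\label{main}
Fix $m\ge2$ and $\gamma\in(0,1]$, and put $A=77m^2/\gamma$. There is a constant $C=C(m,\gamma)$ with the following property. Call iteration $k$ \emph{successful} if it uses at most $C(p+k)^{A-1}$ comparisons and
\[
\#\mathcal B_k\le(1+\gamma)N_k .
\]
Let a problem \eqref{MOP}, an achievement function with constant $\kappa$, and $p\ge1$ be given.
\begin{enumerate}
\item[\rm(i)] If $r$ is uniform in any cube of side $\sigma>0$, then with probability at least $1-Cn\kappa^2/(\sigma p)$ all iterations $k=1,2,\dots$ are successful. In that case, for every $\varepsilon$, CBB uses at most $C(p+\log_2(2/\varepsilon))^A$ comparisons.
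\item[\rm(ii)] For almost every $r\in\R^m$, all but finitely many iterations are successful. The bound on comparisons in {\rm(i)} then holds up to an additive term independent of $\varepsilon$.
\end{enumerate}
\end{theorem}

The proof needs four lemmas. Fix $k$ and write $\theta=\theta_k\le1/16$, $\Gamma=\Gamma_k$ and $\ell=\ln\Gamma$. The first lemma says that, for most $r$, a minimizer over a finite set remains a minimizer when its competitors are moved slightly towards it.

\begin{lemma}\label{contr}
Let $f:\R^m\to\R$ be convex, and let $Z\ne\emptyset$ be a finite subset of a cube of side $2$. In any cube of side $\sigma$, all $r$ outside a set of relative volume at most $2m\theta/\sigma$ admit a point $z\in Z$ with
\begin{equation}\label{stable}
f(z-r)\le f\big((1-\theta)z'+\theta z-r\big)\qquad\text{for all }z'\in Z .
\end{equation}
\end{lemma}

\begin{proof}
Order $Z$. For $q\in\R^m$, let $z(q)$ be the first minimizer of $z\mapsto f((1-\theta)z-q)$, and put $\Phi(q)=q+\theta z(q)$. Then $r=\Phi(q)$ and $z=z(q)$ satisfy \eqref{stable}.

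We claim that $\Phi$ is injective. Let $\Phi(q)=\Phi(q')=r$, with $z=z(q)$ and $z'=z(q')$. Then
\[
f(z-r)\le f((1-\theta)z'-q)\le(1-\theta)f(z'-r)+\theta f(z-r),
\]
and the same holds with the roles exchanged. So $f(z-r)=f(z'-r)$, and all these inequalities are equalities. Both points are therefore minimizers for both $q$ and $q'$. This forces $z=z'$ and $q=q'$.

The map $\Phi$ is a translation on each of finitely many Borel sets, so it preserves volume. We may assume $2\theta<\sigma$. If $Z\subseteq v+[0,2]^m$, then $\Phi$ maps $r_0-\theta v+[0,\sigma-2\theta]^m$ into $r_0+[0,\sigma]^m$. The image has relative volume $(1-2\theta/\sigma)^m\ge1-2m\theta/\sigma$.
\end{proof}

We apply this to a function that rewards a point for having a large body of good vectors around it. For $a\in\R$, put
\[
G_a(y)=\min\{c\in\R:s(y-ce)\le a\}.
\]
This function is convex, because $\{s\le a\}$ is convex. It is nondecreasing and satisfies $G_a(y+ce)=G_a(y)+c$, so it is $1$-Lipschitz. For $0<\tau\le1$, put
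\[
f_{a,\tau}(y)=\min_{W\text{ a body}}\Big\{\max_{y+W}G_a-\tau\ln\vol W\Big\}.
\]
The minimum is attained by Blaschke's selection theorem, since the expression tends to infinity as $\vol W\to0$. By the Brunn--Minkowski inequality, $\ln\vol W$ is concave under Minkowski combinations. Hence $f_{a,\tau}$ is convex.

Suppose that \eqref{stable} holds for $f=f_{a,\tau}$. Write $g(y)=G_a(y-r)$. Let $W$ attain $f_{a,\tau}(z-r)$, and let $h=\max_{z+W}g$. We call $(z,W,h)$ a \emph{$\tau$-core} of $Z$ at level $a$. By \eqref{stable}, for all $z'\in Z$, all bodies $\widetilde W$ and all $d\in\R$,
\begin{equation}\label{core}
g\le h+d\ \text{ on }\ (1-\theta)z'+\theta z+\widetilde W
\quad\Longrightarrow\quad
\vol\widetilde W\le\exp(d/\tau)\vol W .
\end{equation}

\begin{lemma}\label{cores}
Let $Z$ be as in Lemma \ref{contr}, and let $(z,W,h)$ be a $\tau$-core of $Z$.
\begin{enumerate}
\item[\rm(a)] Every $b\in Z+\Gamma^{-1}W$ satisfies
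\[
g(b)\ge h-2m\ell\tau,\qquad 1+\|b-z\|_W\le\Gamma^m\exp\big(\max\{g(b)-h,0\}/\tau\big).
\]
\item[\rm(b)] $\tau Q\subseteq\Gamma^mW$.
\item[\rm(c)] If $(z',W',h')$ is a $(\tau/2)$-core of $Z$ at the same level, then $W\subseteq\Gamma^{5m}W'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $z'\in Z$ with $v=z'-b\in\frac\theta4W$, and take $\widetilde W=\frac\theta4(W+[z-b,b-z])$. This is a body, since $\|b-z\|\le3$. Every point of $(1-\theta)z'+\theta z+\widetilde W$ has the form
\[
(1-\alpha)b+\alpha z+\big[(1-\theta)v+\tfrac\theta4w\big],\qquad w\in W,\quad \tfrac34\theta\le\alpha\le\tfrac54\theta .
\]
The bracket lies in $\frac\theta2W\subseteq\alpha W$. By convexity, $g$ is at most $h+(1-\alpha)(g(b)-h)$ at this point. Now \eqref{seg} and \eqref{core} give
\[
\Gamma^{-m}(1+\|b-z\|_W)\le\exp(d/\tau),\qquad d=\max\{g(b)-h,\ \tfrac12(g(b)-h)\}.
\]
This gives the second claim. It also gives $d\ge-m\ell\tau$, and hence the first.

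(b) On $z+\frac12(W+\tau Q)$ we have $g\le h+\tau/2$. By \eqref{seg} and \eqref{core} with $z'=z$, every $v\in\tau Q$ satisfies $2^{-m}(1+\|v\|_W)\le2$. Finally, $2^{m+1}\le\Gamma^m$.

(c) By (a), $h'\ge g(z')\ge h-2m\ell\tau$. So $g\le h'+2m\ell\tau$ on $(1-\theta)(z+W)+\theta(z'+W')$. Applying \eqref{core} to the second core gives
\[
\vol\big((1-\theta)W+\theta W'\big)\le\Gamma^{4m}\vol W'.
\]
For $w\in W$, the set on the left contains $\theta(W'+[-w,w])$. By \eqref{seg}, $\|w\|_{W'}\le\theta^{-m}\Gamma^{4m}\le\Gamma^{5m}$.
\end{proof}

Put $\tau_j=2^{-j}$, and let $J$ be the least integer with $2m\ell\tau_J<\mu$. Then
\begin{equation}\label{J}
2m\ell\tau_J<\mu\le4m\ell\tau_J,\qquad 1\le J=O(p+k).
\end{equation}
We call $r$ \emph{regular for $Z$} if $Z$ has a $\tau_j$-core for every $j=0,\dots,J$ at every level
\[
a\in\mu\mathbb Z\cap[a_*(r),\,a_*(r)+5\kappa t].
\]

\begin{lemma}\label{reg}
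Let $Z$ be a fixed set as in Lemma \ref{contr}, and let $r$ be uniform in a cube $\Sigma$ of side $\sigma$. The probability that $r$ is not regular for $Z$ is at most $\pi_k=C\kappa^2(p+k)^{-3}/\sigma$.
\end{lemma}

\begin{proof}
Let $E_a$ be the open set of those $r$ for which one of the $J+1$ cores at level $a$ does not exist. Since $f_{a,\tau}(y+ce)=f_{a,\tau}(y)+c$, this set is a union of lines parallel to $e$. Put $\Sigma'=\Sigma+[0,\sigma]^m$. By Lemma \ref{contr},
\[
\vol(E_a\cap\Sigma')\le(J+1)\,\frac{m\theta}{\sigma}\,(2\sigma)^m .
\]
Let $L_a=\{r:a-5\kappa t\le a_*(r)\le a\}$. By \eqref{growth}, a line $\{r+ce:c\in\R\}$ meets $L_a\cap\Sigma$ in a parameter interval of length at most $\min\{5\kappa t,\sigma\}$. If the line meets $\Sigma$, it meets $\Sigma'$ in an interval of length at least $\sigma$. Fubini's theorem gives
\[
\vol(E_a\cap L_a\cap\Sigma)\le\min\{5\kappa t/\sigma,1\}\,\vol(E_a\cap\Sigma').
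\]
Since $a_*$ is $\kappa$-Lipschitz, at most $\kappa(\sigma+6t)/\mu$ values $a\in\mu\mathbb Z$ have $L_a\cap\Sigma\ne\emptyset$. The product of this number and $\min\{5\kappa t/\sigma,1\}$ is at most $11\kappa^2t/\mu=22\kappa^2/\gamma$. Summing over $a$ and using \eqref{par} and \eqref{J} proves the claim.
\end{proof}

The last lemma connects the cores with the algorithm. For $\mathcal S\subseteq\mathcal D_k$, put
\[
Z(\mathcal S)=Y_k\cup\{y_B-(1+\gamma)te:B\in\mathcal S\}.
\]
This set lies in a cube of side $2$.

\begin{lemma}\label{stall}
Consider a stalled round of iteration $k$, and let $\hat y$ be the incumbent after it. Suppose that $r$ is regular for $Z=Z(\mathcal S)$, and that $\hat y\preceq y_B-(1+\gamma)te$ for all $B\in\mathcal S$. Then the test in step 3 of CBB succeeds, and no box of $\mathcal S$ is in $\mathcal B$ after the round.
\end{lemma}

\begin{proof}
By \eqref{cert} for the previous iteration, or directly if $k=1$, we have $a_*(r)\le s(\hat y-r)\le a_*(r)+4\kappa t$. Let $a$ be the least multiple of $\mu$ with $a\ge s(\hat y-r)$. Regularity provides $\tau_j$-cores $(z_j,W_j,h_j)$ at level $a$ for $j=0,\dots,J$. By \eqref{growth}, the function $g=G_a(\cdot-r)$ satisfies
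\begin{equation}\label{sign}
y\preceq\hat y\ \Rightarrow\ g(y)\le0,\qquad\qquad \hat y\preceq y\ \Rightarrow\ g(y)>-\mu .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{ind}
3\eta\Pi\subseteq\Gamma^{-1}W_j\qquad\text{and}\qquad h_j>-\mu .
\end{equation}
For $j=0$ the inclusion follows from $\eta\le\eta_k$ and $\Pi\subseteq mQ\subseteq m\Gamma^mW_0$.

\emph{The inclusion for $j$ implies $h_j>-\mu$.} If $\hat y\preceq z_j$, then $h_j\ge g(z_j)>-\mu$. Otherwise the assumption on $\mathcal S$ gives $z_j\in Y_k$. By Lemma \ref{disc}, its box has not been discarded, nor has an ancestor of it. So some representative $y$ lies in $z_j+\eta\Pi\subseteq z_j+W_j$. Since $\hat y\preceq y$, again $h_j\ge g(y)>-\mu$.

\emph{The statements for $j<J$ imply the inclusion for $j+1$.} Let $B$ survive the round. By Lemma \ref{disc} and \eqref{sign}, there is $b\in y_B+3\eta\Pi$ with $g(b)\le t$. Lemma \ref{cores}(a) and \eqref{J} give
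\[
\|y_B-z_j\|_{W_j}\le1+\|b-z_j\|_{W_j}\le\Gamma^m\exp\frac{t+\mu}{\tau_J}\le\Gamma^{m+4m(1+2/\gamma)}\le\Lambda:=\Gamma^{13m/\gamma}.
\]
By Lemma \ref{cores}(b) and \eqref{J}, also $\|\mu e_i\|_{W_j}\le4m\ell\,\Gamma^m\le\Gamma^{5m}\le\Lambda$. Hence every column of $V'$ lies in $2\Lambda W_j$.

By \eqref{round}, $V'=VM$ for a matrix $M$ with entries in $[-1,1]$. The round stalls, so $|\det M|>\frac12$, and the entries of $M^{-1}$ are at most $2(m-1)!$ in absolute value. From $V=V'M^{-1}$ and Lemma \ref{cores}(c) we obtain
\[
\Pi\subseteq4m\cdot m!\,\Lambda W_j\subseteq4m\cdot m!\,\Gamma^{18m/\gamma}W_{j+1}.
\]
Since $\eta\le\eta_k$, this gives $3\eta\Pi\subseteq\Gamma^{-1}W_{j+1}$ and completes the induction.

Now use \eqref{ind} for $j=J$. By Lemma \ref{cores}(a), every $b\in Z+3\eta\Pi$ satisfies
\[
g(b)\ge h_J-2m\ell\tau_J>-2\mu=-\gamma t .
\]
By \eqref{sign}, every point of $Z+3\eta\Pi+\gamma te$ is therefore strictly worse than $\hat y$. This set contains $\zeta(y+\gamma te)$ for all $y\in R$, so step 3 succeeds. For $B\in\mathcal S$ it contains $y_B+3\eta\Pi-te$, so $B$ cannot survive by Lemma \ref{disc}.
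\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $r$ be uniform in a cube of side $\sigma$, and fix $k$.

\emph{Comparisons.} With probability at least $1-\pi_k$, the point $r$ is regular for $Z(\emptyset)$. By Lemma \ref{stall}, the first stalled round then ends the iteration. There are $O(k)$ rounds, and each uses $O(k\eta_k^{-m})$ comparisons, as does step 3. The total is $O(k^2(p+k)^{76m^2/\gamma})=O((p+k)^{A-1})$.

\emph{Boxes.} For $i=1,\dots,nk+1$, let $\mathcal S_i$ contain each box of $\mathcal D_k$ independently with probability $2^{-i}$. These samples are independent of $r$ and are used only in the analysis. Let $\psi_i(r)$ be the probability, over the sample, that $r$ is not regular for $Z(\mathcal S_i)$. By Lemma \ref{reg}, $\mathbb E\,\psi_i(r)\le\pi_k$.

Fix $r$ with $\#(\mathcal B_k\setminus\mathcal A_k)>\gamma N_k$. Choose $i$ with $1/(4N_k)<2^{-i}\le1/(2N_k)$, which is possible because $1\le N_k\le2^{nk}$. Then $\mathcal S_i$ misses $\mathcal A_k$ with probability at least $1/2$. Independently, it meets $\mathcal B_k\setminus\mathcal A_k$ with probability at least $1-\exp(-\gamma/4)\ge\gamma/5$.

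Suppose that both events occur, and consider the last round of the iteration, which is a stalled round. By \eqref{cert} and the definition of $\mathcal A_k$, all $B\in\mathcal S_i$ satisfy $\hat y\prec y_B-(1+\gamma)te$. Yet one of them survives. By Lemma \ref{stall}, $r$ is not regular for $Z(\mathcal S_i)$. Hence $\psi_i(r)\ge\gamma/10$. By Markov's inequality for $\sum_i\psi_i$, all such $r$ lie in a set of probability at most $10(nk+1)\pi_k/\gamma$.

Thus iteration $k$ is successful outside an event of probability $O(n\kappa^2(p+k)^{-2}/\sigma)$. Summing over $k\ge1$ and using $K\le\log_2(2/\varepsilon)$ proves (i). The Borel--Cantelli lemma, applied to countably many cubes covering $\R^m$, proves (ii). Each exceptional iteration is finite by Theorem \ref{correct}.
\end{proof}

It remains to compare CBB with algorithms that need not use boxes at all. An \emph{informed algorithm} is a deterministic algorithm that is given $s$, $r$ and $\varepsilon$, evaluates $F$ at points of its choice, and returns an $\varepsilon$-preferred solution for every $1$-Lipschitz $F$. It may be tuned to any one problem. The first inequality below is a vector-valued counterpart of the scalar bounds in \cite{BCG,Z}.

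\begin{theorem}\label{opt}
Let $F$ be $(1-\beta)$-Lipschitz with $0<\beta<1$, and suppose that some informed algorithm makes $T$ evaluations on $F$. Then
\[
N_0+\dots+N_K\le C'(T+1),
\]
where $C'$ depends only on $n$, $\kappa$ and $\beta$. Consequently, on the event of Theorem \ref{main}{\rm(i)}, CBB makes at most $2^{n+2}C'(T+1)$ evaluations. For almost every $r$, this holds up to an additive term independent of $\varepsilon$.
\end{theorem}

\begin{proof}
In this proof, constants depend only on $n$, $\kappa$ and $\beta$. Let $X$ consist of the evaluated points and the output, and put $\Delta(x)=s(F(x)-r)-a_*(r)$. The componentwise maximum
\[
H(x)=\max_{v\in X}\big(F(v)-\|x-v\|e\big)
\]
is $1$-Lipschitz and equals $F$ on $X$. So the same output is $\varepsilon$-preferred for $H$. By \eqref{growth}, for all $x,x'\in\Omega$,
\begin{equation}\label{env}
H(x')\le F(x)-ce\quad\Longrightarrow\quad c<\Delta(x)+\varepsilon .
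\end{equation}

Order $X$ by repeatedly choosing a point farthest from those already chosen. Let $\rho(v)$ be the distance from $v$ to its predecessors, with $\rho=\infty$ for the first point. These distances are nonincreasing. For each $d>0$, every point of $X$ is within distance $d$ of a point with $\rho>d$.

Let $k\le K$ and $t=t_k\ge\varepsilon/4$, and let $x$ be the midpoint of a box of $\mathcal A_k$. Comparing it with a box that contains a most preferred solution gives $\Delta(x)\le4\kappa t$. Let $v\in X$ be nearest to $x$. Then $H(x)\le F(x)-\beta\|x-v\|e$, so \eqref{env} gives $\|x-v\|=O(t)$. It follows that $\Delta(v)+\varepsilon=O(t)$. We distinguish two cases.

Suppose first that no $v'\in X$ has $t/4<\|v-v'\|<2t/\beta$. Choose $x'\in\Omega$ with $\|x'-v\|=t$. For $v'\in X$ at distance $d$ from $v$,
\[
F(v')-\|x'-v'\|e\le F(v)+\big((1-\beta)d-|d-t|\big)e\le F(v)-\tfrac t2e .
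\]
By \eqref{env}, $t/2<\Delta(v)+\varepsilon=O(t)$. We charge the box to $v$.

Suppose next that such a point $v'$ exists. Then $v$ and $v'$ are within distance $t/8$ of two distinct points of $X$ with $\rho>t/8$. The later of these two points has $t/8<\rho\le3t/\beta$. We charge the box to that point.

In either case the charged point determines $t$ up to a constant factor and lies within $O(t)$ of $x$. So each point of $X$ is charged $O(1)$ times, which proves the first claim. The others follow because CBB makes $1+2^n\sum_{k<K}\#\mathcal B_k$ evaluations.
\end{proof}

\section{Results on a test problem}

We report no numerical experiments. Instead we analyze a problem with a spherical front, like that of DTLZ2, to show which features of Theorem \ref{main} are necessary. Let $n=m-1$ and
\[
F(x)=\Big(\frac{x_1}{2m},\dots,\frac{x_{m-1}}{2m},\sqrt{1-\frac{|x|^2}{4m^2}}\Big)^T .
\]
This map is $1$-Lipschitz, and $S=F(\Omega)$ lies in the nonnegative part of the unit sphere. The argument below uses the familiar count of spherical caps from the approximation of convex bodies \cite{D}.

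\begin{theorem}\label{lower}
Consider a deterministic method that knows this $F$, learns the preference only by comparisons, and returns an $\varepsilon$-preferred solution for every achievement function with $\kappa=\sqrt m$ and every reference point. Let $q$ be its number of comparisons. There is $c=c(m)>0$ such that the following hold.
\begin{enumerate}
\item[\rm(a)] For $s(y)=\max_{u\in S}u^Ty$ and every $r$, we have $2q+1\ge c\,(\varepsilon+\|r\|)^{-(m-1)/2}$.
\item[\rm(b)] If the method compares only attainable vectors, then $2q+1\ge c\,\varepsilon^{-(m-1)/2}$ for every such achievement function and every $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Projecting onto the first $m-1$ coordinates shows that any cover of $S$ by Euclidean balls of radius $\rho$ has at least $c'\rho^{-(m-1)}$ members, with $c'=c'(m)>0$. For $u,v\in S$ we have $u^Tv=1-|u-v|^2/2$ and $1\le u^Te\le\sqrt m$. In particular, the maxima of affine functions used here are achievement functions with $\kappa=\sqrt m$. Let $\hat y$ be the image of the output, and let $Y$ consist of $\hat y$ and the compared vectors, so that $\#Y\le2q+1$.

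(a) For each $y\in Y$ choose a point of $S$ that attains the maximum in $s(y-r)$. Let $X$ be the set of these points. The function $s'(y)=\max_{u\in X}u^Ty$, with the same $r$, gives the same answers, and $s'(\hat y-r)\ge1-\sqrt m\|r\|$. Put $\rho^2=2\sqrt m(\varepsilon+2\|r\|)$. If some $v\in S$ were farther than $\rho$ from $X$, then
\[
s'(v+\varepsilon e-r)<1-\rho^2/2+\sqrt m(\varepsilon+\|r\|)=1-\sqrt m\|r\|,
\]
and the output would be wrong for $s'$. So the balls of radius $\rho$ around $X$ cover $S$.

(b) Now $Y\subseteq S$. Take the reference point $0$ and $s'(y)=\max_{u\in Y}\{u^Ty+\alpha s(u-r)\}$. For small $\alpha>0$ we have $s'(u)=1+\alpha s(u-r)$ on $Y$, so all answers are unchanged. Put $\rho^2=4\sqrt m\,\varepsilon$. If some $v\in S$ were farther than $\rho$ from $Y$, then
\[
s'(v+\varepsilon e)<1-\sqrt m\,\varepsilon+\alpha\max_{u\in Y}s(u-r)<s'(\hat y)
\]
for small $\alpha$, and the output would again be wrong. So the balls of radius $\rho$ around $Y$ cover $S$.
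\end{proof}

Part (a) with $r=0$ shows that ``almost every'' cannot be replaced by ``every'' in Theorem \ref{main}(ii). With $r\in[0,\sigma]^m$ and $\varepsilon=\sigma$, it shows that the polynomial dependence on $1/\sigma$, which enters Theorem \ref{main}(i) through $p$, is unavoidable, and that its degree must grow with $m$. Part (b) shows that unattainable vectors are needed to certify a solution with few comparisons.

\section{Conclusion}

Reference points allow branch and bound algorithms to ignore most of the Pareto set, but they are hard to state in advance. We have shown that the same saving can be obtained without stating them. For box-constrained problems with a strict Lipschitz bound and a fixed number of objectives, and for every achievement function satisfying \eqref{growth}, CBB matches every informed algorithm up to a constant factor in evaluations at almost every reference point. It does so with a number of comparisons polynomial in $\log(1/\varepsilon)$.

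The exponent $77m^2/\gamma$ has not been optimized, and the best power of $\log(1/\varepsilon)$ remains open. Inconsistent answers and constraints known only through evaluations are not covered by our analysis.

\end{document}
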